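# Principal Stratification with Unrestricted Baselines: Root-n Estimation without Monotonicity, Allowing for Effect Moderators

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal effects are average treatment effects within subgroups defined by the potential values of a post-treatment variable. The GEEPERS estimator of Sales, Vanacore and Ottmar is asymptotically normal for these effects under one-way noncompliance, given a parametric principal score and a linear covariate term shared by both arms. In this paper we drop monotonicity and both parametric models, and keep the additivity of covariates and stratum in the mean outcome. When the covariate term is common to the two arms, we express a principal effect as the intercept of a regression among observable functions and obtain a root-$n$ normal estimator. When take-up is binary and all four strata occur, the covariate term may also differ arbitrarily between arms, so every covariate may moderate the effect. Rank conditions on the observed distribution then identify the joint principal scores and all four effects in closed form, and the effects are again estimable at the root-$n$ rate. Neither result uses principal ignorability, an exclusion restriction, or an auxiliary variable. Converse results show where identification fails.

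## 1 Introduction

An educational intervention can move students' behavior in both directions. Suppose a trial randomizes access to an online tutor, and students in both arms may attend after-school help. The tutor may send some students to those sessions and replace the sessions for others. Researchers may want its effect in each of these groups. Neither group is observed in either arm, and even their sizes are unknown.

Principal stratification (Frangakis and Rubin, 2002) defines such effects, but estimating them takes assumptions beyond randomization. Instrumental variables methods combine monotonicity with an exclusion restriction (Angrist, Imbens and Rubin, 1996). Weighting methods combine it with principal ignorability (Ding and Lu, 2017; Jiang, Yang and Ding, 2022). A third approach restricts how covariates enter the outcome (Jo, 2002; Ding et al., 2011; Wang, Zhou and Richardson, 2017; Jiang and Ding, 2021).

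Sales, Vanacore and Ottmar (2022), henceforth SVO, turned the third approach into a regression estimator, GEEPERS. Their main result, Proposition 2, gives consistency and asymptotic normality under one-way noncompliance, a correct principal score model, and a correct linear covariate term shared by both arms. They leave open how to proceed without monotonicity, with more than two levels of take-up, or with nonparametric scores. They also find that a single effect moderator can cut the coverage of 95% intervals to about 40%.

Part of this program is understood. If the effects are additive in the two potential values of take-up, as they always are for binary take-up under monotonicity, then the conditional effect of assignment is linear in the take-up probabilities. Covariate-by-assignment instruments then need no model for the baseline (Ten Have et al., 2007; Small, 2012). We claim no novelty for that case.

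Less is known without monotonicity. The closest work is by Jiang, Ding and Geng (2016), who obtain local identification from an auxiliary variable that is independent of the outcomes within strata. Jiang and Ding (2021) require the joint principal scores to be identified in advance, for instance by a known copula. Tong et al. (2025) assume principal ignorability and a specified odds ratio. Trangucci, Chen and Zelner (2022) use an excluded site variable together with a proxy for the stratum, and Wu and Mao (2025) assume that cross-world transition probabilities are constant across trials. In parametric models, Wu and Antonelli (2024) observed that a failure of principal ignorability can carry information about the joint scores. Our second result exploits the same phenomenon.

This paper makes three contributions, none of which excludes any covariate from the outcome.

1. Proposition 1 reaches the conclusion of SVO's main result with no monotonicity, an unrestricted covariate term, and possibly nonparametric scores. SVO's hypotheses are a special case.
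2. Proposition 2 lets the covariate term differ arbitrarily between the arms when all four strata occur. It gives global identification in closed form, and root-$n$ inference.
3. Propositions 3 and 4 give converses. For example, with a common covariate term and no restriction on the strata, take-up can generically have three levels but not four.

Section 2 gives background and Section 3 develops the estimators. Section 4 examines their assumptions, and Section 5 concludes. Proofs are in the appendix.

## 2 Background

Subjects $i=1,\dots,n$ are independent and identically distributed. Each has covariates $x$ and an assignment $Z\in\{T,C\}$. For each arm $z$ there is a potential take-up $S_z$, with finitely many values, and a potential outcome $Y_z$, with finite variance. We observe $(x,Z,S,Y)$, where $S=S_Z$ and $Y=Y_Z$.

The principal stratum is $U=(S_T,S_C)$, and $\mathcal U$ is the set of strata with positive probability. The principal effects are
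$$\tau^u=\mathbb E[Y_T-Y_C\mid U=u],\qquad u\in\mathcal U.$$

**Assumption 1 (Randomization).** $Z$ is independent of $(x,U,Y_T,Y_C)$, and both arms have known positive probability.

### 2.1 Principal Scores and GEEPERS

The joint principal scores are $\pi_u(x)=\Pr(U=u\mid x)$. Call a pair $v=(z,s)$ a *cell*. Stratum $(s,t)$ contributes to two cells, $(T,s)$ and $(C,t)$. Randomization identifies the regressions
$$p_v(x)=\Pr(S_z=s\mid x),\qquad M_v(x)=\mathbb E[Y_z1\{S_z=s\}\mid x],$$
which we stack as $F=(p,M)$. It does not in general identify $\pi$. For binary $S$, write $e_z=p_{(z,1)}$ and $\bar e_z=1-e_z$.

SVO take $S$ binary and $S_C=0$, so that $\pi$ is determined by $e_T$. They assume that $\mathbb E[Y_z\mid x,U=u]$ is a constant $\mu_z^u$ plus a linear combination of known functions $g(x)$, with coefficients free of $z$ and $u$. They also assume that $e_T$ follows a parametric model, takes at least three values, and is linearly independent of $g$. GEEPERS imputes $S_T$ in the control arm by its fitted score and runs least squares. Without monotonicity the required scores cannot be fitted directly, so we will eliminate them from the estimating equations.

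### 2.2 Estimating Equations with Estimated Regressions

We use first-order correction and cross-fitting, as in Chernozhukov et al. (2018). Split the sample into halves, and let $\hat F_i=(\hat p_i,\hat M_i)$ estimate $F(x_i)$ from the half not containing $i$. Fitted probabilities are kept in $[0,1]$. For each cell $v=(z,s)$, the residual vector $\hat\varepsilon_i$ has the two entries
$$\frac{1\{Z_i=z\}}{\Pr(Z=z)}\big(1\{S_i=s\}-\hat p_{vi}\big),\qquad \frac{1\{Z_i=z\}}{\Pr(Z=z)}\big(Y_i1\{S_i=s\}-\hat M_{vi}\big).$$
Let $\varepsilon_i$ be the same vector computed from $F_i=F(x_i)$. For a smooth function $G$, define
$$\tilde G_i=G(\hat F_i)+\nabla G(\hat F_i)\hat\varepsilon_i,\qquad G_i^*=G(F_i)+\nabla G(F_i)\varepsilon_i. \tag{1}$$
The corrected value $\tilde G_i$ has conditional mean $G(F_i)$ up to a second-order error.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2$ norm over a new observation. Rate conditions apply to the fits from both halves.

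## 3 The Estimators

We begin with a covariate term common to the two arms, which covers SVO's setting. Section 3.2 removes that restriction.

### 3.1 A Common Baseline

**Assumption 2 (Common Baseline).** For some constants $\mu_z^u$ and some unrestricted function $h$,
$$\mathbb E[Y_z\mid x,U=u]=h(x)+\mu_z^u.$$

Then $\tau^u=\mu_T^u-\mu_C^u$. Fix a target stratum $u=(s,t)$, with cells $v_T=(T,s)$ and $v_C=(C,t)$.

**Assumption 3 (Variable Principal Scores).** $\pi_u^2$ is not almost surely a linear combination of the products $\pi_a\pi_b$ with $(a,b)\ne(u,u)$.

Define two matrices with rows indexed by cells and columns by $\mathcal U$. Column $a$ of $J$ has ones in the two cells of stratum $a$. Column $a$ of $B$ has $\mu_T^a$ and $\mu_C^a$ in those cells. All other entries are zero. Assumption 2 gives
$$p=J\pi,\qquad M=B\pi+hp. \tag{2}$$
The space $\mathcal K=\{Bd:Jd=0\}$ describes how $M$ can move when the joint scores change but their margins do not.

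**Assumption 4 (Separation).** Either (i) no nonzero vector in $\mathcal K$ is supported on $\{v_T,v_C\}$, or (ii) $\tau^U$ is a function of $S_T$ plus a function of $S_C$.

For binary $S$ this is mild. Define the *gaps* between the strata that share a cell:
$$k_{Ts}=\mu_T^{s1}-\mu_T^{s0},\qquad k_{Ct}=\mu_C^{1t}-\mu_C^{0t}.$$
With at most three strata, $J$ is injective and Assumption 4 always holds. With four, $\ker J$ is spanned by the vector with entries $(-1)^{s+t}$, and the entries of its image under $B$ are the gaps, up to sign. Assumption 4 therefore fails exactly when
$$k_{T,1-s}=k_{C,1-t}=0\quad\text{and}\quad\tau^{11}-\tau^{10}-\tau^{01}+\tau^{00}\ne0. \tag{3}$$

The baseline cancels from the contrasts $D_{vw}=M_vp_w-M_wp_v$. Let $D=D_{v_Tv_C}$. Let $R$ be the vector whose first entry is 1 and whose other entries are $p_vp_w$ and $D_{vw}$, for all $v\notin\{v_T,v_C\}$ and all cells $w$. Both $D$ and $R$ are known functions of $F$.

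**Lemma 1.** *Under Assumptions 2 and 4, there is a vector $\beta$ with*
$$D=\beta'R\quad\text{almost surely}. \tag{4}$$
*Under Assumptions 2 and 3, every $\beta$ satisfying (4) has first entry $\tau^u$.*

The intercept extrapolates to a covariate value at which everyone belongs to stratum $u$. No such value needs to exist, and the analyst need not know which other strata occur.

The entries of $R$ are collinear, so we fit (4) with a vanishing ridge penalty, a device borrowed from Imbens, Kallus and Mao (2021). Put $\phi=R/|R|$ and
$$\hat A=\frac1n\sum_i\phi(\hat F_i)\tilde R_i',\qquad \hat b=\frac1n\sum_i\phi(\hat F_i)\tilde D_i,\qquad H=(\hat A'\hat A+n^{-3/4}I)^{-1}.$$
With $\iota_1$ the first coordinate vector, define
$$\hat\beta=H\hat A'\hat b,\qquad \hat\tau^u=\iota_1'\hat\beta,\qquad \hat\lambda=\hat AH\iota_1,\qquad \hat\psi_i^u=\hat\lambda'\phi(\hat F_i)(\tilde D_i-\hat\beta'\tilde R_i).$$

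**Proposition 1.** *Let Assumptions 1–4 hold, and suppose*
$$\|\hat F-F\|=o_p(1),\qquad \|\hat p-p\|\,\|\hat F-F\|=o_p(n^{-1/2}). \tag{5}$$
*Then there is a $\psi^u$ with mean zero and finite variance such that*
$$\sqrt n(\hat\tau^u-\tau^u)=n^{-1/2}\sum_i\psi_i^u+o_p(1).$$
*The estimators for all strata satisfying the assumptions are therefore jointly asymptotically normal. The sandwich estimate $n^{-1}\sum_i\hat\psi_i^u\hat\psi_i^a$ is consistent for the asymptotic covariance between strata $u$ and $a$.*

SVO's setting satisfies these hypotheses. Their outcome model implies Assumption 2. Their three score values imply Assumption 3, because a nonzero quadratic has at most two roots. Assumption 4 is automatic. Finally, a regular parametric score model gives $\|\hat p-p\|=O_p(n^{-1/2})$, so (5) holds for any consistent $\hat M$.

For Euclidean $x$, nearest-neighbor regression is $L_2$-consistent whenever the response has finite variance (Stone, 1977). With parametric marginal scores, then, $h$ needs no smoothness at all. Without any parametric model, $\|\hat F-F\|=o_p(n^{-1/4})$ suffices.

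### 3.2 Relaxing the Common Baseline to Allow Effect Moderators

**Assumption 2′ (Arm-Specific Baselines).** For some constants $\mu_z^u$ and unrestricted functions $h_T,h_C$,
$$\mathbb E[Y_z\mid x,U=u]=h_z(x)+\mu_z^u.$$

The conditional effect in stratum $u$ is now $h_T(x)-h_C(x)+\mu_T^u-\mu_C^u$, which may depend on every covariate in any way. Only the differences between strata are held constant.

In this subsection $S$ is binary and all four strata occur. Write $\bar z$ for the arm other than $z$. Absorbing $\mu_z^{00}$ into $h_z$ gives
$$\mu_z^U=\alpha_zS_z+k_{z0}(1-S_z)S_{\bar z}+k_{z1}S_zS_{\bar z}.$$
Let $\theta$ collect these six coefficients, and put
$$\gamma_z=k_{z1}-k_{z0},\qquad \ell_z=k_{z0}e_z+k_{z1}\bar e_z.$$

The baselines cancel from the within-arm covariances
$$c_z=\operatorname{Cov}(Y_z,S_z\mid x)=M_{(z,1)}-e_z(M_{(z,0)}+M_{(z,1)}).$$
Both covariances involve the same unknown function $\pi_{11}$, which we eliminate between them. The step resembles quasi-differencing in panel data (Holtz-Eakin, Newey and Rosen, 1988). With $\nu_z=e_z\bar e_z$, let
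$$\Phi=\big(e_Cc_T,\ \bar e_Cc_T,\ -e_Tc_C,\ -\bar e_Tc_C,\ -e_C\nu_T,\ -\bar e_C\nu_T,\ e_T\nu_C,\ \bar e_T\nu_C\big)',$$
$$w(\theta)=\big(k_{C0},\ k_{C1},\ k_{T0},\ k_{T1},\ k_{C0}(\alpha_T+\gamma_T),\ k_{C1}\alpha_T,\ k_{T0}(\alpha_C+\gamma_C),\ k_{T1}\alpha_C\big)'.$$

**Lemma 2.** *Under Assumption 2′, almost surely,*
$$r_z:=c_z-\alpha_z\nu_z+k_{z0}e_Te_C=\ell_z\pi_{11}\quad(z=T,C),\qquad w(\theta)'\Phi=0. \tag{6}$$

Thus eight observable functions satisfy a linear relation whose coefficients encode $\theta$. The next assumption replaces Assumptions 3 and 4.

**Assumption 3′ (Rank).**

- (a) The vectors $w$ with $w'\Phi=0$ almost surely form a one-dimensional space.
- (b) $\Delta:=(k_{C0}k_{C1}\gamma_T,\ k_{T0}k_{T1}\gamma_C)'\neq0$.
- (c) $L:=\ell_T^2+\ell_C^2>0$ almost surely.

Under (a), the space is spanned by $w(\theta)$, as the appendix shows. Parts (b) and (c) are unaffected by rescaling the gaps. All three parts are therefore properties of the observed distribution.

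To recover $\theta$ from any nonzero $w$ in that space, put
$$P(w)=\begin{pmatrix}w_1w_2(w_4-w_3)\\ w_3w_4(w_2-w_1)\end{pmatrix},\qquad Q(w)=\begin{pmatrix}w_2w_5-w_1w_6\\ w_4w_7-w_3w_8\end{pmatrix},\qquad \omega=\frac{P(w)'Q(w)}{|P(w)|^2}\,w.$$
Define $\Theta(w)$ by $(k_{C0},k_{C1},k_{T0},k_{T1})=(\omega_1,\omega_2,\omega_3,\omega_4)$ and
$$\alpha_T=\frac{k_{C0}(\omega_5-k_{C0}\gamma_T)+k_{C1}\omega_6}{k_{C0}^2+k_{C1}^2},\qquad \alpha_C=\frac{k_{T0}(\omega_7-k_{T0}\gamma_C)+k_{T1}\omega_8}{k_{T0}^2+k_{T1}^2}.$$

Given $\theta$, the scores and baselines are explicit functions of $F$:
$$\pi_{11}=\frac{\ell_Tr_T+\ell_Cr_C}{L},\qquad h_z=M_{(z,0)}+M_{(z,1)}-\sum_a\pi_a\mu_z^a, \tag{7}$$
with $\pi_{10}=e_T-\pi_{11}$, $\pi_{01}=e_C-\pi_{11}$ and $\pi_{00}=1-e_T-e_C+\pi_{11}$. Finally,
$$\tau^u=\frac{\mathbb E[N_u]}{\mathbb E[\pi_u]},\qquad N_u=\pi_u\,(h_T-h_C+\mu_T^u-\mu_C^u). \tag{8}$$

For estimation, fix $\eta>0$ and replace the denominator in (7) by an infinitely differentiable positive function of $L$ that equals $L$ when $L\ge\eta$. The estimator has three steps.

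1. Let $\hat\Gamma$ be the sample mean of the corrected values (1) of $\Phi\Phi'$.
2. Let $\hat w$ be a unit eigenvector for the smallest eigenvalue of $\hat\Gamma$, and set $\hat\theta=\Theta(\hat w)$.
3. Set $\hat\tau^u_{\rm mod}=\sum_i\tilde N_{ui}\big/\sum_i\tilde\pi_{ui}$, with both corrected values computed at $\hat\theta$.

**Proposition 2.** *Let Assumptions 1, 2′ and 3′ hold.*

*(a) The coefficients $\theta$, the joint principal scores, and all four principal effects are given by $\Theta$, (7) and (8). They are the same for every law that satisfies Assumptions 1 and 2′ and has the same observed distribution.*

*(b) Suppose also that $F$ and $\hat F$ are bounded by a constant, that $L\ge\eta$ almost surely, and that $\|\hat F-F\|=o_p(n^{-1/4})$. Then the four quantities $\sqrt n(\hat\tau^u_{\rm mod}-\tau^u)$ are jointly asymptotically normal with mean zero. Their influence functions are given in (11), and the plug-in covariance estimate described there is consistent.*

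The bound on $L$ holds for small $\eta$ whenever $k_{z0}k_{z1}>0$ in at least one arm. Note that part (a) places no rank condition on the competing law, and no restriction on how the association between $S_T$ and $S_C$ varies with $x$.

## 4 Examining the Assumptions

### 4.1 When the Assumptions Hold

**Lemma 3.** *Let $S$ be binary, and let $(e_T,e_C)$ have a Lebesgue density.*

*(a) Under Assumption 2′, if $\Delta\neq0$ and $\pi_{11}$ is not almost surely a rational function of $(e_T,e_C)$, then Assumption 3′ holds.*

*(b) Suppose that $(e_T,e_C,\pi_{11})$ has a Lebesgue density, or that $\pi_{11}\pi_{00}=\vartheta\pi_{10}\pi_{01}$ for a constant $\vartheta>0$ with $\vartheta\ne1$. Then $\pi_{11}$ is not such a rational function, and Assumption 3 holds for every $u$.*

In either case of (b), both identification results apply to Lebesgue-almost every value of the stratum means. The odds ratio $\vartheta$ need not be known.

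### 4.2 When the Assumptions Fail

Call a law *interior* if there are a $\delta>0$ and a nondegenerate, compactly supported probability measure $\Lambda$ with the following property. For all $z$, all $a\in\mathcal U$ and almost all $x$, we have $\pi_a(x)\ge\delta$, and the law of $Y_z-h_z(x)$ given $(x,U=a)$ is at least $\delta\Lambda$. Under Assumption 2, take $h_z=h$. Homoskedastic normal errors with scores bounded away from zero are an example.

**Proposition 3.** *Consider an interior law satisfying Assumption 1, with $S$ binary.*

*(a) Suppose Assumption 2 holds, the distinct products $\pi_a\pi_b$ $(a,b\in\mathcal U)$ are linearly independent, and Assumption 4 fails for $u$. Then another law satisfying Assumptions 1–3 has the same observed distribution and a different $\tau^u$.*

*(b) Under Assumption 2′ with $\mathcal U=\{00,10\}$, neither principal effect is identified.*

*(c) Under Assumption 2′ with four strata, if Assumption 3′(a) holds and $\Delta=0$, then neither $\theta$ nor $\pi_{11}$ is identified.*

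Part (a) shows that the exceptional case (3) defeats every method. Part (b) shows that under one-way noncompliance no estimator can tolerate unrestricted moderators. Take-up in the control arm is what makes Proposition 2 possible.

### 4.3 More Than Two Levels of Take-Up

Regard cells as vertices and strata as edges of a bipartite graph. Call $\mathcal U$ *sparse* if every nonempty set of strata that touches $m$ cells has at most $2m-3$ members. This is the count in Laman's (1970) theorem on rigid plane frameworks.

**Proposition 4.** *Fix $\mathcal U$, and let Assumptions 1 and 2 hold. If $\mathcal U$ is sparse, then for Lebesgue-almost every $\mu$, Assumption 4 holds for all $u\in\mathcal U$. Otherwise there is a stratum $u$ such that, for almost every $\mu$, the conclusion of Proposition 3(a) holds at every interior law whose distinct products $\pi_a\pi_b$ are linearly independent.*

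A full $j\times l$ table satisfies $jl\le2(j+l)-3$ exactly when $(j-2)(l-2)\le1$. So the full $3\times3$ table is sparse and the full $4\times4$ table is not.

## 5 Discussion

Additivity of covariates and stratum in the mean outcome can support root-$n$ inference on principal effects without monotonicity or a parametric model. When all four binary strata occur, it can do so even if every covariate moderates the treatment effect.

Additivity is still a substantive assumption, although (4) and (6) make it refutable. It rules out covariate-by-stratum interactions, so our results do not contain SVO's supplementary Proposition 3, which allows parametric interactions of that kind. Assumption 2′ includes principal ignorability as the case $\theta=0$, but Assumption 3′ then fails. Outcomes must also be observed in every cell, which excludes truncation by death.

Our limit theorems are pointwise, and we make no claim about efficiency or finite-sample accuracy. The normal approximation may be poor when the scores vary little, when $\Delta$ is small, or when the entries of $R$ are close to an additional collinearity. Confidence sets that remain valid in those cases would be a useful next step.

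## Appendix: Proofs and Calculations

We write $\iota$ with a subscript for a coordinate vector. Let $\chi$ equal $1$ on treatment cells and $-1$ on control cells. Then $\chi'J=0$, and under Assumption 2, $(B'\chi)_a=\tau^a$.

### A.1 Proof for Lemma 1

*Existence.* Every quadratic form in $p$ lies in the span of $R$. Indeed, $p_{v_T}$ and $p_{v_C}$ each equal one minus the other probabilities in their arm. Each of those other probabilities satisfies $p_v=\sum_wp_vp_w$, where the sum is over treatment cells.

If $b\perp\mathcal K$, then $B'b\perp\ker J$, so $B'b=J'a$ for some vector $a$. By (2),
$$b'M=a'p+h\,b'p.$$

Under Assumption 4(i), the restriction of $\mathcal K^\perp$ to the coordinates $(v_T,v_C)$ is onto $\mathbb R^2$. Otherwise a nonzero vector supported on those cells would be orthogonal to $\mathcal K^\perp$, and so would lie in $\mathcal K$. Choose $b_1,b_2\in\mathcal K^\perp$ with restrictions $(1,0)$ and $(0,1)$, and corresponding vectors $a_1,a_2$. Then
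$$\sum_{v,w}b_{1v}b_{2w}D_{vw}=(b_1'M)(b_2'p)-(b_2'M)(b_1'p)=(a_1'p)(b_2'p)-(a_2'p)(b_1'p).$$
Since $D_{vw}=-D_{wv}$, the left side is $D$ plus a combination of entries of $R$. The right side is a quadratic form in $p$. This proves (4).

Under Assumption 4(ii), $B'\chi=J'a$ for some $a$. Since $\chi'p=0$, we have $\chi'M=a'p$. Hence $\sum_v\chi_vD_{vv_C}=(a'p)p_{v_C}$, and (4) follows in the same way.

*The intercept.* Substitute (2), from which $h$ cancels, and write $1=(\sum_a\pi_a)^2$. Then $D$ and the entries of $R$ are quadratic forms in $\pi$ with constant coefficients. At $\pi=\iota_u$ they take the values $D=\tau^u$ and $R=\iota_1$. The coefficient of $\pi_u^2$ in $D-\beta'R$ is therefore $\tau^u-\iota_1'\beta$. If (4) holds, Assumption 3 forces this coefficient to vanish. ∎

### A.2 Two Facts about Cross-Fitting

Integrals $\int\cdot\,d\mathbb P$ are over a new observation, with the fits held fixed.

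First, let $g_n$ be a function determined by one half of the sample, with $\|g_n-g\|\to_p0$ for a fixed $g$. Over the other half, the mean of $g_n-g$ is $\int(g_n-g)\,d\mathbb P+o_p(n^{-1/2})$, and the mean of $|g_n-g|^2$ is $o_p(1)$. These follow from Chebyshev's and Markov's inequalities, conditionally on the first half.

Second, suppose $0\le a_n\le K_0$ and $\int a_n\,d\mathbb P\to_p0$. Then $\int a_nW\,d\mathbb P\to_p0$ for every integrable $W\ge0$. Indeed, for every $K$ the integral is at most $K\int a_n\,d\mathbb P+K_0\mathbb E[W1\{W>K\}]$.

### A.3 Proof for Proposition 1

*Step 1: sample moments.* Let $G$ be $D$ or an entry of $R$. It is a polynomial of degree at most two, with no product of two coordinates of $M$. By randomization, $\hat\varepsilon$ has conditional mean $F-\hat F$. Taylor's formula then shows that the conditional mean of $\tilde G$ differs from $G(F)$ by at most a constant times $|\hat p-p||\hat F-F|$. By (5), this error integrates to $o_p(n^{-1/2})$.

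Each term of $\phi(\hat F)\tilde G$ is a bounded factor, continuous in $\hat F$, times $1$, $Y$ or a coordinate of $\hat M$. Apply the second fact with $W=1+Y^2+|M|^2$, and use $\|\hat M-M\|\to_p0$. This gives
$$\|\phi(\hat F)\tilde G-\phi(F)G^*\|\to_p0.$$

Let $\bar\phi$ be the average of the two fitted functions $\phi(\hat F)$, each weighted by the size of the half on which it is evaluated. By the first fact,
$$\frac1n\sum_i\phi(\hat F_i)\tilde G_i=\int\bar\phi\,G(F)\,d\mathbb P+\frac1n\sum_i\big\{\phi(F_i)G_i^*-\mathbb E[\phi G]\big\}+o_p(n^{-1/2}).$$
Let $\beta$ be the shortest solution of (4), and put $\bar A=\int\bar\phi R'\,d\mathbb P$. The display gives
$$\hat A=\bar A+O_p(n^{-1/2}),\qquad \hat b-\hat A\beta=\frac1n\sum_i\phi(F_i)(D_i^*-\beta'R_i^*)+o_p(n^{-1/2}). \tag{9}$$
The summands have mean zero and finite variance.

*Step 2: kernels.* We have $\bar A\to_pA=\mathbb E[RR'/|R|]$. The kernel of the symmetric matrix $A$ consists of the vectors $y$ with $y'R=0$ almost surely, so it is contained in $\ker\bar A$. Rank is lower semicontinuous, so the two kernels agree with probability tending to one. Hence the Moore–Penrose inverses satisfy $\bar A^+\to_pA^+$.

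Both $\beta$ and $\iota_1$ are orthogonal to $\ker A$. For $\beta$ this follows from minimality. For $\iota_1$ it follows from the uniqueness of the intercept in Lemma 1.

*Step 3: the ridge penalty.* Write $\rho=n^{-3/4}$. For any $y$,
$$y'Hy=\min_\xi\big\{|\xi|^2+\rho^{-1}|\hat A'\xi-y|^2\big\},$$
and the minimum is attained at $\xi=\hat AHy$. For fixed $y\perp\ker A$, try $\xi=(\bar A^+)'y$. By (9) and $n\rho\to\infty$,
$$y'Hy\le|A^+y|^2+o_p(1). \tag{10}$$

Take $y=\iota_1$ and put $\lambda=A^+\iota_1$. Then $|\hat\lambda|^2\le|\lambda|^2+o_p(1)$ and $\hat A'\hat\lambda\to_p\iota_1$. The projection of $\hat\lambda$ on the range of $A$ therefore tends to $\lambda$, and the norm bound forces the orthogonal component to vanish. So $\hat\lambda\to_p\lambda$.

Similarly, $\hat\beta$ minimizes $|\xi|^2+\rho^{-1}|\hat b-\hat A\xi|^2$. Comparison with $\xi=\beta$ gives $|\hat\beta|^2\le|\beta|^2+o_p(1)$ and $A(\hat\beta-\beta)\to_p0$. So $\hat\beta\to_p\beta$.

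*Step 4: expansion.* Since $H\hat A'\hat A=I-\rho H$,
$$\hat\tau^u-\tau^u=\hat\lambda'(\hat b-\hat A\beta)-\rho\,\iota_1'H\beta.$$
By Cauchy–Schwarz and (10), the last term is $O_p(\rho)=o_p(n^{-1/2})$. Now (9) gives the expansion, with
$$\psi^u=\lambda'\phi(F)(D^*-\beta'R^*).$$
Steps 1 and 3 and the first fact give $n^{-1}\sum_i(\hat\psi_i^u-\psi_i^u)^2\to_p0$. This proves consistency of the covariance estimate. ∎

### A.4 Proof for Lemma 2

Conditionally on $x$, the covariances of $S_z$ with $S_z$, $(1-S_z)S_{\bar z}$ and $S_zS_{\bar z}$ are
$$\nu_z,\qquad -e_z(e_{\bar z}-\pi_{11}),\qquad \bar e_z\pi_{11}.$$
Hence $c_z=\alpha_z\nu_z-k_{z0}e_Te_C+\ell_z\pi_{11}$, which is the first claim.

It follows that $\ell_Cr_T-\ell_Tr_C=0$. Using $\ell_z=k_{z0}+\gamma_z\bar e_z$, we have
$$e_Te_C(k_{T0}\ell_C-k_{C0}\ell_T)=k_{T0}\gamma_Ce_T\nu_C-k_{C0}\gamma_Te_C\nu_T.$$
Therefore
$$0=\ell_C(c_T-\alpha_T\nu_T)-\ell_T(c_C-\alpha_C\nu_C)-k_{C0}\gamma_Te_C\nu_T+k_{T0}\gamma_Ce_T\nu_C=w(\theta)'\Phi.\qquad∎$$

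### A.5 Proof for Proposition 2

*(a)* Let $\theta^\circ$ be the coefficients of any law that satisfies Assumptions 1 and 2′ and has the given observed distribution. This includes the true law.

Suppose both gaps of $\theta^\circ$ vanished in some arm $z$. Then (6) would give $c_z=\alpha_z^\circ\nu_z$. Multiplying by $e_{\bar z}$ and by $\bar e_{\bar z}$ would produce two independent relations among the entries of $\Phi$, contrary to Assumption 3′(a). So each arm has a nonzero gap.

By Lemma 2 and Assumption 3′(a), it follows that $w(\theta^\circ)=t\,w(\theta)$ for some $t\ne0$. Direct substitution gives
$$P(t\,w(\theta))=t^3\Delta,\qquad Q(t\,w(\theta))=t^2\Delta.$$
The same substitution applied to $\theta^\circ$ gives $P(w(\theta^\circ))=Q(w(\theta^\circ))$. Since $\Delta\neq0$, we get $t=1$.

The display also shows that every nonzero multiple of $w(\theta)$ yields $\omega=w(\theta)$. The formulas defining $\Theta$ then return $\theta$, and their denominators are positive. In particular $\theta^\circ=\theta$.

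For either law, (6) and $L>0$ give the first formula in (7). Averaging Assumption 2′ over $U$ gives the second, and iterated expectation gives (8).

*(b)* Let $G$ be smooth. Its first two derivatives are bounded on a ball containing all values of $F$ and $\hat F$. So the conditional bias of $\tilde G$ is at most a constant times $|\hat F-F|^2$, and $|\tilde G-G^*|$ is at most a constant times $(1+|Y|)|\hat F-F|$. By Section A.2,
$$\frac1n\sum_i\tilde G_i=\frac1n\sum_iG_i^*+o_p(n^{-1/2}),\qquad \frac1n\sum_i|\tilde G_i-G_i^*|^2=o_p(1).$$

Apply this to $\Phi\Phi'$. The matrix $\Gamma=\mathbb E[\Phi\Phi']$ has a simple smallest eigenvalue, zero, with a unit eigenvector $w$. Such an eigenvector is locally a smooth function of the matrix. With a suitable choice of sign,
$$\hat w-w=-\Gamma^+(\hat\Gamma-\Gamma)w+o_p(n^{-1/2}).$$
The map $\Theta$ is smooth near $w$ and unchanged by a change of sign. Since $\Phi'w=0$, the estimator $\hat\theta$ is asymptotically linear with influence function
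$$\psi_\theta=-\nabla\Theta(w)\,\Gamma^+\Phi\;\big(w'\nabla\Phi(F)\,\varepsilon\big).$$

Let $G_u=N_u-\tau^u\pi_u$, with the number $\tau^u$ held fixed. With the modified denominator, $G_u$ is smooth in the regression values and the coefficients jointly. At the truth the modification is inactive, so $\mathbb E[G_u]=0$ by (8).

Near $\theta$, the second derivatives of $\tilde G_{ui}$ in the coefficients are bounded by a constant times $1+|Y_i|$. Taylor's formula and the first display of this part, applied to $G_u$ and to $\partial_\theta G_u$, give
$$\frac1n\sum_i\tilde G_{ui}(\hat\theta)=\frac1n\sum_iG_{ui}^*+\mathbb E[\partial_\theta G_u](\hat\theta-\theta)+o_p(n^{-1/2}).$$
Likewise $n^{-1}\sum_i\tilde\pi_{ui}(\hat\theta)\to_p\mathbb E[\pi_u]>0$. The ratio of these two sample means is $\hat\tau^u_{\rm mod}-\tau^u$, so its influence function is
$$\psi^u_{\rm mod}=\frac{G_u^*+\mathbb E[\partial_\theta G_u]\,\psi_\theta}{\mathbb E[\pi_u]}. \tag{11}$$
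This has mean zero and finite variance, and the central limit theorem applies.

To estimate (11), substitute $\hat F_i,\hat\varepsilon_i,\hat w,\hat\theta$ and $\hat\tau^u_{\rm mod}$. Replace expectations by corrected sample means, and replace $\Gamma^+$ by the inverse of $\hat\Gamma$ on its seven leading eigenvectors. All estimated constants are consistent. By Section A.2, the estimated influence values then converge in empirical mean square, so their sample covariance is consistent. ∎

### A.6 Proof for Lemma 3

*(a)* Since $\Delta\ne0$, both $\ell_T$ and $\ell_C$ are nonzero polynomials. With the density assumption, this gives Assumption 3′(c).

Any relation among the entries of $\Phi$ has the form
$$a_1(e_C)c_T-a_2(e_T)c_C-a_3(e_C)\nu_T+a_4(e_T)\nu_C=0$$
with $a_1,\dots,a_4$ affine. By (6), this equation is affine in $\pi_{11}$, with coefficients polynomial in $(e_T,e_C)$ and slope $a_1\ell_T-a_2\ell_C$. A nonzero polynomial is almost surely nonzero, so the slope must be the zero polynomial; otherwise $\pi_{11}$ would be rational. Separating variables gives $a_1=t\ell_C$ and $a_2=t\ell_T$ for some $t$.

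Subtracting $t\,w(\theta)$, we may assume $a_1=a_2=0$. Then $a_3(e_C)\nu_T=a_4(e_T)\nu_C$ as polynomials. The coefficient of $e_T^2$ shows that $a_3=0$, and hence $a_4=0$. This proves Assumption 3′(a).

*(b)* If $(e_T,e_C,\pi_{11})$ has a density, no nonzero polynomial in these variables vanishes almost surely. Both claims follow.

In the odds-ratio case, $\pi_{11}$ is a root of
$$(\vartheta-1)r^2-\{1+(\vartheta-1)(e_T+e_C)\}r+\vartheta e_Te_C.$$
If it were rational, the discriminant
$$\{1+(\vartheta-1)(e_T+e_C)\}^2-4\vartheta(\vartheta-1)e_Te_C$$
would be the square of a rational function, and hence of an affine one. The constant and linear terms force that function to be $\pm\{1+(\vartheta-1)(e_T+e_C)\}$. This would give $\vartheta(\vartheta-1)=0$, a contradiction.

Now take a quadratic form in $\pi$ that vanishes almost surely, and write it in the variables $(e_T,e_C,\pi_{11})$. Subtract a multiple of $\pi_{11}\pi_{00}-\vartheta\pi_{10}\pi_{01}$ to remove the term in $\pi_{11}^2$. The remainder is affine in $\pi_{11}$, so it is the zero polynomial. The original form is thus a multiple of $\pi_{11}\pi_{00}-\vartheta\pi_{10}\pi_{01}$, which contains no $\pi_u^2$. Assumption 3 follows. ∎

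### A.7 Proof for Proposition 3

*A perturbation argument.* Suppose new scores $\pi_a^\circ(x)$ and new conditional means $m_{za}^\circ(x)$ are uniformly close to the old ones and give the same $F$. We show that some law has these scores and means and the same observed distribution.

Multiply the conditional law of $Y_z-h_z(x)$ given $(x,U=a)$ by $\pi_a$. The resulting measure is at least $\delta^2\Lambda$. Add $(\xi_0+\xi_1y)\Lambda(dy)$, choosing $(\xi_0,\xi_1)$ to make the mass $\pi_a^\circ$ and the first moment $\pi_a^\circ(m_{za}^\circ-h_z)$.

Because $\Lambda$ is nondegenerate, $(\xi_0,\xi_1)$ is a fixed linear function of the changes in mass and first moment. These changes are uniformly small, so the new measure is nonnegative. They sum to zero over the strata in each cell, so the observed distribution is unchanged. Complete the law by taking $Y_T$ and $Y_C$ independent given $(x,U)$, with $Z$ randomized as before.

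*(a)* By (3), there is a vector $d$ with
$$Jd=0,\qquad Bd=y_T\iota_{v_T}+y_C\iota_{v_C},\qquad y_T\ne y_C. \tag{12}$$
Here $y_T-y_C=\chi'Bd$ is the interaction contrast in (3). We re-mix the strata linearly, in the manner of Henry, Kitamura and Salanié (2014). For small $\epsilon\neq0$, add $\epsilon y_z$ to $\mu_z^u$ in each arm, and set
$$\pi^\circ=\pi-\frac{\epsilon\,\pi_u}{1+\epsilon d_u}\,d.$$
Then $\pi_u^\circ=\pi_u/(1+\epsilon d_u)$ and $B^\circ=B+\epsilon(Bd)\iota_u'$. It follows that $J\pi^\circ=J\pi$ and $B^\circ\pi^\circ=B\pi$, so $F$ is unchanged.

The map $\pi\mapsto\pi^\circ$ is linear and invertible, so the products remain linearly independent and Assumption 3 holds. The effect $\tau^u$ has changed by $\epsilon(y_T-y_C)$. Given (12), this argument does not require $S$ to be binary.

*(b)* Add $\epsilon$ to $\mu_C^{10}$ and subtract $\epsilon e_T$ from $h_C$. This preserves $F$. It changes $\tau^{10}$ by $-\epsilon\,\mathbb E[\nu_T]/\mathbb E[e_T]$ and $\tau^{00}$ by $\epsilon\,\mathbb E[\nu_T]/\mathbb E[\bar e_T]$, and both changes are nonzero.

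*(c)* As in Section A.5, each arm has a nonzero gap. So $\Delta=0$ leaves two cases.

- Suppose $\gamma_T=\gamma_C=0$. Then $c_z=\alpha_z\nu_z+k_{z0}(\pi_{11}-e_Te_C)$, and $\pi_{11}-e_Te_C$ is not almost surely zero, by Assumption 3′(a). Multiply all gaps by $t$ and divide $\pi_{11}-e_Te_C$ by $t$.
- Suppose one gap vanishes in each arm. Relabel the values of $S$ within arms so that $k_{T0}=k_{C0}=0$. Then $c_z=\alpha_z\nu_z+\ell_z\pi_{11}$. Multiply all gaps by $t$ and divide $\pi_{11}$ by $t$.

In both cases, hold $e_T$ and $e_C$ fixed and adjust $h_z$ to preserve $\mathbb E[Y_z\mid x]$. Since $c_z$ is preserved too, so is $F$. For $t\neq1$ near one the changes are uniformly small, while $\theta$ and $\pi_{11}$ both differ. ∎

### A.8 Proof for Proposition 4

We use the theorem of Nash-Williams (1964): the edges of a finite multigraph split into two forests if and only if every set of $m\ge1$ vertices spans at most $2m-2$ edges. Doubling an edge to connect this with Laman's count follows Lovász and Yemini (1982).

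Let $j_a$ be column $a$ of $J$. Let $f_a$ stack column $a$ of $J$ on column $a$ of $B$, and put $g_v=(0,\iota_v)$. The vectors $j_a$ of a forest are linearly independent, as one sees by removing leaves.

*Sparse $\mathcal U$.* Double the edge $u$ and split the result into two forests, each containing one copy. Delete the copy from the second forest, so that $v_T$ and $v_C$ lie in different trees of that forest. Set both means to 0 on the first forest and to 1 on the second. Then $f_a$ is $(j_a,0)$ or $(j_a,j_a)$, respectively.

Consider a linear relation among the $f_a$, $g_{v_T}$ and $g_{v_C}$. Multiply its lower block by $\chi$ restricted to the tree containing $v_T$. This shows that $g_{v_T}$ has coefficient zero, and the same argument applies to $g_{v_C}$. The lower block then forces the coefficients on the second forest to vanish, and the upper block does the same for the first.

So these vectors are independent at one value of $\mu$. Some maximal minor is therefore a nonzero polynomial in $\mu$, and they are independent for almost every $\mu$. Their independence implies Assumption 4(i).

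*Non-sparse $\mathcal U$.* Take a minimal set $\mathcal A$ of strata that violates the count, say with $m$ cells. By minimality, $|\mathcal A|=2m-2$ and $\mathcal A$ splits into two forests. The same choice of means shows that the $f_a$, $a\in\mathcal A$, are independent for almost every $\mu$.

Fix $u\in\mathcal A$. Adding $g_{v_T}$ and $g_{v_C}$ gives $2m$ vectors. They lie in a space of dimension $2m-1$, because every upper block is orthogonal to $\chi$. Thus, for almost every $\mu$, the space
$$\mathcal Y(\mu)=\{(y_T,y_C):y_T\iota_{v_T}+y_C\iota_{v_C}\in\mathcal K\}$$
is nonzero.

Multiplying all treatment means by $t>0$ multiplies the coordinate $y_T$ by $t$. Along each such ray, $\mathcal Y(\mu)$ equals the diagonal $\{y_T=y_C\}$ for at most one $t$. The set of $\mu$ where this happens is semialgebraic, hence measurable, and it is null by Fubini's theorem in polar coordinates. So (12) holds for almost every $\mu$, and the proof of Proposition 3(a) applies. ∎
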